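# The Fourier Bottleneck: Symmetric Output Layers of Width $O(k)$ Have Margin $n^{-\Omega(k)}$ as $n\to\infty$

Claude

*Autonomous unpublished manuscript*

## Abstract

The Discrete Fourier Transform (DFT) output layer of Grivas, Vergari and Lopez uses $2k+1$ features to make every assignment with at most $k$ of $n$ labels active argmaxable. However, its margin, the radius of its smallest such region, has order $n^{-2k}$. We ask how far other frequencies can improve this, with $k$ and the width fixed and $n\to\infty$. We study all *symmetric* layers, whose rows form an orbit of a finite orthogonal group.

At width $2k+1$, no symmetric layer has a better exponent than the DFT layer. At width $O(k)$ the margin remains $n^{-\Omega(k)}$, even with $k/4$ arbitrary slack columns. A margin exponent independent of $k$ requires width $\Omega(k^{3/2}/\sqrt{\log k})$. Conversely, for each multiple $m$ of $k$, we construct a Fourier layer with $m$ frequencies and margin at least $n^{-2k^2/m-o(1)}$. For prime $n$, this exponent is optimal up to a logarithmic factor among fixed frequency patterns with random generators. For arbitrary frequencies a polynomial gap remains.

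## 1 Introduction

In multi-label classification (MLC), a sigmoid layer with fewer features than labels cannot predict every label combination. Grivas, Vergari and Lopez (2024) showed how to protect the sparse combinations. If the weights are the $k$ lowest frequencies of the DFT, every assignment with at most $k$ active labels is predicted for some input, that is, it is **argmaxable**. They also found that the corresponding regions can be too small to detect numerically. They added learnable slack columns, and asked for layers whose regions are provably large.

An attractive repair is to choose different frequencies, or a few more of them. The layer would still have no trainable weights, and one Fast Fourier Transform (FFT) would still compute its logits. Known bounds leave plenty of room. At width $d$, packing arguments only limit the radius to about $n^{-k/d}$ (Weller et al. 2025; Bangachev et al. 2026). This is compatible with radius $n^{-1/2}$ at the width of the DFT layer.

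We show that this repair needs a width superlinear in $k$. Our lower bounds fix $k$ and the width and let $n\to\infty$. We make four contributions:

**i)** Every symmetric layer of width at most $2m+1$, with $m\ge k$, has margin $n^{-\Omega(k^3/(m^2\log(2m/k)))}$. Adding up to $k/4$ arbitrary slack columns does not change this (Section 4.1).

**ii)** For a fixed frequency pattern with random generators modulo a prime, the exponent is $\Omega(k^2/(m\log(2m/k)))$ with high probability (Section 4.2).

**iii)** Among symmetric layers of width $2k+1$, the DFT layer is optimal up to a factor depending only on $k$ (Section 4.3).

**iv)** When $k$ divides $m$, a stack of dilated DFT layers attains exponent $2k^2/m$ (Section 5).

## 2 Symmetric Output Layers

A classifier $W\in\mathbb R^{n\times d}$ of width $d$, with nonzero rows $w_i$, predicts $\operatorname{sign}(Wx)$. Let $A_{n,k}\subset\{\pm1\}^n$ be the **$k$-active** assignments, those with at most $k$ positive entries.

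**Definition 1.** The **margin** of $W$ is
$$\epsilon_k(W)=\min_{y\in A_{n,k}}\ \max_{\|x\|_2\le1}\ \min_i\ \frac{y_i\,w_i^\top x}{\|w_i\|_2}.$$

This is the smallest Chebyshev radius of a $k$-active region. It is positive exactly when all of $A_{n,k}$ is argmaxable. Grivas et al. confine $x$ to a box, which changes the radius by a factor bounded independently of $n$.

**Fourier layers.** Write $\mathbb T=\mathbb R/\mathbb Z$ and $e(t)=e^{2\pi\mathrm it}$. For $t\in\mathbb T$, let $|t|$ be its distance from $0$. A Fourier layer with frequencies $\omega_1,\dots,\omega_m\in\mathbb Z_n$ has rows
$$w_i=\big(a_0,\ a_1e(\omega_1i/n),\ \dots,\ a_me(\omega_mi/n)\big)\in\mathbb R\times\mathbb C^m=\mathbb R^{2m+1},$$
where the real amplitudes $a_j$ are not all zero. Up to scale, the DFT layer has $m=k$, $\omega_j=j$, $a_0=1$ and $a_j=\sqrt2$.

**Definition 2.** A layer is **symmetric** if its rows are distinct and form one orbit of a finite group of orthogonal matrices.

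Every Fourier layer with distinct rows is symmetric, as are its multidimensional analogues.

**Slack columns.** We consider $W=[W_0\ \ S]$, where $W_0$ is a symmetric or Fourier layer and $S\in\mathbb R^{n\times s}$ is arbitrary. In Sections 3 and 4 we scale $W$ so that $W_0$ has unit rows. We fix integers $m\ge k$ and $s\ge0$ with $3s<k$, and put
$$\kappa=k-3s,\qquad \ell=3+2\ln(m/\kappa),\qquad L=\frac{\kappa}{2\ell}.$$

## 3 Certifying Small Regions

A small region is certified by a near-dependence among the rows that has few negative coefficients.

**Lemma 1.** *If all rows of $W$ have norm at least $1$, and $v\in\mathbb R^n$ has $\|v\|_1=1$ and at most $k$ negative entries, then $\epsilon_k(W)\le\|W^\top v\|_2$.*

*Proof.* Activate the labels with $v_i<0$, and let $x$ be optimal for this assignment. Then $\epsilon_k(W)\le\sum_i|v_i|\,y_iw_i^\top x=-v^\top Wx\le\|W^\top v\|_2$. ∎

We say that $W_0$ **carries** a finite subgroup $H\subset\mathbb T^m$ if we can assign distinct labels to the elements of $H$ so that the row of $h$ is $(a_0,a_1e(h_1),\dots,a_me(h_m))$. We allow padding with zero columns and an orthogonal change of basis.

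**Lemma 2.** *A symmetric layer of width at most $2m+1$ carries a subgroup of $\mathbb T^m$ of size at least $n/C_m$, where $C_m$ depends only on $m$.*

*Proof.* By Jordan's theorem (1878), every finite subgroup of $GL_d(\mathbb C)$ has an abelian subgroup of index bounded in terms of $d$. This subgroup splits our space into invariant lines and at most $m$ planes on which it acts by rotations. A further subgroup of index at most $2^{2m+1}$ fixes the lines pointwise. Under it, the orbit of a row has at least $n/C_m$ elements. Let $H$ record the rotation angles in the planes where this row is nonzero, padded with zeros. ∎

Our certificates live on progressions $0,h,2h,\dots,Nh$ in $H$. For the DFT layer, the coefficients of $(z-1)^{2k}$ on consecutive labels give margin $O(n^{-2k})$. For general $H$, pigeonholing only supplies a step with all $|h_j|=O(n^{-1/m})$, which gives the weak exponent $2k/m$.

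To do better, we use the fact that a certificate may have any number of *positive* entries. These can cancel coordinates of $h$ that are not small, provided that those coordinates are sufficiently independent.

**Definition 3.** Let $I\subseteq[m]$, possibly empty. A point $\theta\in\mathbb T^I$ is **spread** if $\theta_j=\chi_j\cdot\varphi^*$ for some $r\ge0$, $\chi_j\in\mathbb Z^r$ and $\varphi^*\in\mathbb T^r$, where $1,\varphi_1^*,\dots,\varphi_r^*$ are rationally independent and
$$\operatorname{rank}(\chi_j:j\in I')\ge|I'|/L\quad\text{for every }I'\subseteq I.$$

In particular, every $\chi_j$ is nonzero and every $\theta_j$ is irrational.

**Lemma 3.** *Let $\theta$ be spread, and put*
$$D(z)=(z-1)^{2\kappa}\prod_{j\in I}(z-e(\theta_j))(z-e(-\theta_j)).$$
*There is an $N$ with the following property. For every real monic $D'$ of the same degree sufficiently close to $D$, and every $G\in\mathbb R^{(N+1)\times s}$, some nonzero real multiple $\sum_{t=0}^Nv_tz^t$ of $D'$ has at most $k$ negative coefficients and satisfies $G^\top v=0$. The required closeness does not depend on $G$.*

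See Appendix A.1 for the proof. The factor $(z-1)^{2\kappa}$ already has $\kappa$ negative coefficients. Thus the spread frequencies cost no further ones, and each slack column costs at most three.

**Lemma 4.** *Consider a sequence of layers $W=[W_0\ \ S]$ in which $W_0$ carries $H_n$. Let $h^{(n)}\in H_n$ be nonzero, and let $I,M\subseteq[m]$ be disjoint with $|M|<\kappa$. Suppose that*

- *the coordinates of $h^{(n)}$ in $I$ converge to a spread point;*
- *those in $M$ tend to $0$;*
- *all others have size at most $\delta_n\to0$.*

*Then $\epsilon_k(W)=O(\delta_n^{2(\kappa-|M|)})$.*

*Proof.* Write $h=h^{(n)}$ and $J=2(\kappa-|M|)$. The polynomials
$$D'(z)=(z-1)^J\prod_{j\in I\cup M}(z-e(h_j))(z-e(-h_j))$$
converge to the polynomial $D$ of Lemma 3. Take $N$ from that lemma. For large $n$ the elements $0,h,\dots,Nh$ are distinct, because either some coordinate has an irrational limit or $0\ne h\to0$.

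Let $G$ consist of the rows of $S$ at these labels. Lemma 3 gives $P(z)=\sum_tv_tz^t$, which we scale so that $\|v\|_1=1$. Place $v_t$ on the label $th$. Since $P(1)=0$ and $G^\top v=0$,
$$\|W^\top v\|_2\le\max_j|P(e(h_j))|.$$
The terms with $j\in I\cup M$ vanish. The function $t\mapsto P(e(t))$ vanishes to order $J$ at $0$, and its $J$th derivative is bounded by $(2\pi N)^J$. Hence the other terms are at most $(2\pi N\delta_n)^J$. Apply Lemma 1. ∎

## 4 Limits of Symmetric Layers for $k$-Active MLC

### 4.1 Arbitrary Symmetric Layers

To use Lemma 4, we must find a suitable step in an arbitrary subgroup. The next lemma assigns a scale $u_j$ to each coordinate. Wherever we cut these scales, some step is spread below the cut and small above it.

**Lemma 5.** *Let $H_n\subset\mathbb T^m$ be finite subgroups with $|H_n|\ge n^{1-o(1)}$, for $n$ in an infinite set, and let $0<\gamma<L/m$. There is a $u\in[0,\gamma]^m$ with the following property.*

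*Let $\sigma\in(0,\gamma)\setminus\{u_1,\dots,u_m\}$ and $I=\{j:u_j<\sigma\}$. Along a subsequence there are nonzero $h^{(n)}\in H_n$ whose coordinates in $I$ converge to a spread point, and*
$$|h^{(n)}_j|\le n^{\sigma-u_j+o(1)}\quad\text{for }j\notin I.$$

See Appendix A.2 for the proof. We now cut where few scales lie just above $\sigma$.

**Theorem 1.** *Fix $k,m,s$ as in Section 2. For every symmetric $W_0$ of width at most $2m+1$ and every $S\in\mathbb R^{n\times s}$,*
$$\epsilon_k([W_0\ \ S])\le n^{-\kappa^3/(6\ell m^2)+o(1)}.$$
*The $o(1)$ term tends to zero as $n\to\infty$, uniformly in $W_0$ and $S$.*

*Proof.* Otherwise, some sequence of layers has margin at least $n^{-\beta}$, with $\beta<\kappa^3/(6\ell m^2)$. Put $Q=\lceil2m/\kappa\rceil\le3m/\kappa$. Since $\kappa L/(mQ)\ge\kappa^3/(6\ell m^2)$, we can choose $\gamma<L/m$ with $\kappa\gamma/Q>\beta$. Obtain $u$ from Lemmas 2 and 5.

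Divide $[0,\gamma]$ into $Q$ equal intervals. The interior $(\sigma_0,\sigma_1)$ of one of them contains $u_j$ for at most $m/Q\le\kappa/2$ indices. Call this set of indices $M$. Choose $\sigma>\sigma_0$ so close to $\sigma_0$ that no $u_j$ lies in $(\sigma_0,\sigma]$ and $\kappa(\sigma_1-\sigma)>\beta$.

The steps from Lemma 5 satisfy Lemma 4 with $\delta_n=n^{\sigma-\sigma_1+o(1)}$. Since $2(\kappa-|M|)\ge\kappa$, the margin along a subsequence is at most $n^{-\kappa(\sigma_1-\sigma)+o(1)}$, a contradiction. ∎

If $s\le k/4$, then $\kappa\ge k/4$, and we obtain the following.

**Corollary 1.** *Allow up to $k/4$ slack columns. Symmetric layers of width at most $Ck$ have margin at most $n^{-ck}$ for all sufficiently large $n$, where $c>0$ depends only on $C$. For fixed $\beta$, achieving margin $n^{-\beta}$ for infinitely many $n$ requires width $\Omega_\beta(k^{3/2}/\sqrt{\log k})$.*

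### 4.2 Frequency Patterns with Random Generators

Many natural frequency sets have the form $\omega_j=\lambda_j\cdot g$, for a fixed **pattern** of nonzero vectors $\lambda_1,\dots,\lambda_m\in\mathbb Z^r$ and a random **generator** $g\in\mathbb Z_n^r$. Examples are independent random frequencies, their pairwise differences, and unions of random progressions. Here we can avoid the intermediate scales altogether.

**Theorem 2.** *Fix $k,m,s$, a pattern, and $\beta<\kappa^2/(\ell m)$. Let $n\to\infty$ through primes, and let $g$ be uniform in $\mathbb Z_n^r$. With probability tending to $1$, every Fourier layer $W_0$ with frequencies $\lambda_j\cdot g$ and every $S\in\mathbb R^{n\times s}$ satisfy $\epsilon_k([W_0\ \ S])\le n^{-\beta}$.*

The amplitudes and slack columns may depend on $g$. See Appendix A.3 for the proof.

### 4.3 The Width of the DFT Layer

**Theorem 3.** *Every symmetric layer of width at most $2k+1$, without slack columns, has margin at most $C_kn^{-2k}$, where $C_k$ depends only on $k$.*

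See Appendix A.4 for the proof. The next section shows that the DFT layer attains this order.

## 5 Stacked DFT Layers

**Problem: neighbouring labels.** The smallest regions of the DFT layer arise when an inactive label is close to many active ones on the circle.

**Solution: several circular orders.** For units $g_1,\dots,g_r$ modulo $n$, the **stacked DFT layer** has the $m=kr$ frequencies $jg_b$, where $j\in[k]$ and $b\in[r]$. Its amplitudes are $a_0=1$ and $\sqrt2$ otherwise. We choose the $g_b$ so that no two labels are very close in all $r$ orders.

**Theorem 4.** *For all $k,r\ge1$ and $n\ge2$, some stacked DFT layer with $m=kr$ frequencies has*
$$\epsilon_k(W)\ge\frac{n^{-2k^2/m}}{2\sqrt{2m+1}\,(1+\log_2n)^{4k}}.$$
*For fixed $k,r$, independent uniform units give margin at least $n^{-2k^2/m-o(1)}$ with probability tending to $1$.*

*Proof.* Define $\delta$ by $\delta^r=\min_{a\in\mathbb Z_n\setminus\{0\}}\prod_b|\sin(\pi ag_b/n)|$. For an active set $A$ of size at most $k$, put
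$$p_b(t)=\prod_{a\in A}\sin^2\pi(t-ag_b/n).$$
The trigonometric polynomial $\delta^{2k}/2-p_b$ has degree at most $k$ and absolute value at most $1$. By Parseval's identity and averaging over $b$, some $x$ with $\|x\|_2\le1$ gives
$$w_i^\top x=\frac{\delta^{2k}}2-\frac1r\sum_bp_b(ig_b/n).$$
The average vanishes on $A$. Off $A$, the AM–GM inequality shows that it is at least $\delta^{2k}$. Therefore
$$\epsilon_k(W)\ge\frac{\delta^{2k}}{2\sqrt{2m+1}}.\tag{1}$$

Now choose the units at random. If $a$ has additive order $q>1$, then $ag_b/n$ is uniform among the reduced fractions with denominator $q$. There are at least $q/(1+\log_2q)$ of these, and $\sum_{c=1}^{q-1}1/\sin(\pi c/q)\le q(1+\ln q)$. Bounding a maximum by a sum gives
$$\mathbb E\,\delta^{-r}\le\sum_{a\ne0}\prod_b\mathbb E\frac1{|\sin(\pi ag_b/n)|}\le n(1+\log_2n)^{2r}.$$
With (1), this proves the first claim. Markov's inequality gives the second. ∎

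For $r=1$ and $g_1=1$ we have $\delta\ge2/n$, so (1) matches Theorem 3. The table collects the exponents $\alpha$ in the margin $n^{-\alpha+o(1)}$, for $s=0$ and $k\mid m$.

| Layers | Lower bound on $\alpha$ | Achievable |
|---|---|---|
| Symmetric, width $2k+1$ | $2k$ | $2k$ |
| Symmetric, width $2m+1$ | $k^3/(6\ell m^2)$ | $2k^2/m$ |
| Fixed pattern, random generator, prime $n$ | $k^2/(\ell m)$ | $2k^2/m$ |

## 6 Related Work

**Width and margin.** Argmaxability at width $2k+1$ goes back to cyclic polytopes (Gale 1963) and sign rank (Alon, Frankl and Rödl 1985). Weller et al. (2025) bound the margin of every layer by $(\binom nk^{1/d}-1)^{-1}$. Bangachev et al. (2026) refine the packing argument and show that width $\Theta(k\log(n/k))$ is necessary and sufficient for margin $\Theta(k^{-1/2})$. At width $O(k)$ these bounds give a constant exponent, where Theorem 1 gives $\Omega(k)$ for symmetric layers.

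Bangachev et al. also obtain exponent $2k$ at width $2k+1$, and about $2/a$ at width $(1+a)^2k^2/2$. Theorem 4 covers the widths in between. At the latter width it gives about $8/(1+a)^2\le2/a$, with a layer computable by one FFT.

**Techniques.** Finite differences on a cluster are the classical obstruction to super-resolution from low frequencies (Donoho 1992; Morgenshtern and Candès 2016). Lemmas 3 and 5 extend this obstruction to arbitrary frequencies. Counting tangency conditions is Terracini's method, and our use of leading terms is close to Draisma (2008). The pigeonholing in Lemma 5 is standard for Bohr sets (Tao and Vu 2006). Theorem 4 combines sums over one-dimensional projections, as in Kalai and Wigderson (2008), with the averaging argument for good lattice points (Korobov 1959).

## 7 Discussion and Conclusion

The small regions of the DFT layer persist under every choice of $O(k)$ frequencies and every other transitive symmetry. To reach a margin exponent independent of $k$, fixed patterns with random generators need width $\Omega(k^2/\log k)$, and width $O(k^2)$ suffices.

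For arbitrary symmetric layers we have only placed this width between $\Omega(k^{3/2}/\sqrt{\log k})$ and $O(k^2)$. The polynomial loss comes from the choice of interval in Theorem 1. Our lower bounds also use compactness, so they give no numerical estimate for a particular dataset. They do not cover widths growing with $n$, layers without symmetry, or $k/3$ or more slack columns.

## References

- Alon, N.; Frankl, P.; Rödl, V. 1985. Geometrical realization of set systems and probabilistic communication complexity. *FOCS*.
- Bangachev, K.; Bresler, G.; Kogan, J.; Polyanskiy, Y. 2026. Is dimensionality a barrier for retrieval models? arXiv:2605.23556.
- Donoho, D. 1992. Superresolution via sparsity constraints. *SIAM J. Math. Anal.* 23.
- Draisma, J. 2008. A tropical approach to secant dimensions. *J. Pure Appl. Algebra* 212.
- Gale, D. 1963. Neighborly and cyclic polytopes. *Proc. Sympos. Pure Math.* 7.
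- Grivas, A.; Vergari, A.; Lopez, A. 2024. Taming the sigmoid bottleneck: provably argmaxable sparse multi-label classification. *AAAI*. arXiv:2310.10443.
- Jordan, C. 1878. Mémoire sur les équations différentielles linéaires à intégrale algébrique. *J. Reine Angew. Math.* 84.
- Kalai, G.; Wigderson, A. 2008. Neighborly embedded manifolds. *Discrete Comput. Geom.* 40.
- Korobov, N. 1959. The approximate computation of multiple integrals. *Dokl. Akad. Nauk SSSR* 124.
- Morgenshtern, V.; Candès, E. 2016. Super-resolution of positive sources: the discrete setup. *SIAM J. Imaging Sci.* 9.
- Tao, T.; Vu, V. 2006. *Additive Combinatorics*. Cambridge University Press.
- Weller, O.; Boratko, M.; Naim, I.; Lee, J. 2025. On the theoretical limitations of embedding-based retrieval. arXiv:2508.21038.

## A Proofs

### A.1 Lemma 3

We first prove a continuous statement. Let $Z=[0,1]\times\mathbb T^r$, with coordinates $(\tau,\varphi)$. For $\chi\ne0$, let $\mu(\chi)$ count the occurrences of $\chi$ in the list $(\pm\chi_j)_{j\in I}$. Let $\mathcal E$ be the complex span of the functions $\tau^ie(\chi\cdot\varphi)$ with $0\le i<\mu(\chi)$, so that $\dim\mathcal E=2|I|\le2m$. Let $\mathcal F$ consist of all sums $p(\tau)+f$, where $p$ is a real polynomial of degree less than $2\kappa$ and $f\in\mathcal E$ is real-valued.

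**Lemma 6.** *Every dense subset of $Z$ contains $\kappa$ interior points such that no nonzero member of $\mathcal F$ vanishes, together with its gradient, at all of them.*

*Proof.* Let $E\subseteq\mathcal E$ be a subspace of dimension $\Delta>0$. For nonzero $f=\sum_\chi p_\chi(\tau)e(\chi\cdot\varphi)$, call the lexicographically largest $\chi$ with $p_\chi\ne0$ its *leading frequency*. Let $Y$ be the set of leading frequencies in $E$, and let $I'=\{j:\chi_j\in Y\cup-Y\}$. Filtering $E$ by leading frequency gives
$$\Delta\le\sum_{\chi\in Y}\mu(\chi)\le2|I'|\le2L\operatorname{rank}Y.$$

Hence there are $b\ge\max(1,\Delta/(2L))$ functions $f_1,\dots,f_b\in E$ whose leading frequencies $\chi^1,\dots,\chi^b$ are linearly independent. Let $p_1,\dots,p_b$ be their leading coefficients. In $\nabla_\varphi f_1\wedge\dots\wedge\nabla_\varphi f_b$, the frequency $\sum_a\chi^a$ has coefficient
$$(2\pi\mathrm i)^b\,p_1(\tau)\cdots p_b(\tau)\ \chi^1\wedge\dots\wedge\chi^b,$$
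since every other choice of terms has a lexicographically smaller sum. This coefficient is not identically zero. By analyticity, the gradients are independent on a dense open set. At any point of that set, imposing $\nabla_\varphi f=0$ lowers $\dim E$ by at least $b$.

Start from $E=\mathcal E$ and repeat this step, choosing points of the given dense set with distinct $\tau\in(0,1)$. Each step lowers the potential
$$\int_0^{\dim E}\min(1,2L/t)\,dt$$
by at least $b\min(1,2L/\Delta)\ge1$. With $\rho=m/\kappa\ge1$, the initial potential is at most
$$2L\big(1+\ln(m/L)\big)=\frac\kappa\ell\big(1+\ln(2\ell\rho)\big)\le\kappa,$$
because $1+\ln(2\ell\rho)\le1+\ln6+\frac53\ln\rho\le\ell$. So we reach $E=0$ within $\kappa$ steps. Add points with new values of $\tau$ until there are exactly $\kappa$.

If $p+f$ and its gradient vanish at these points, the $\varphi$-derivatives force $f=0$. Then $p$ has $\kappa$ double roots, so $p=0$. ∎

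*Proof of Lemma 3.* Suppose that the lemma fails. We let $N\to\infty$ and pass to subsequences freely.

**Step 1: Functions with prescribed zeros.** Identify $\{0,\dots,N\}$ with
$$Z_N=\{(t/N,\,t\varphi^*):0\le t\le N\}.$$
These sets are $1/N$-separated, and by Kronecker's theorem they become dense in $Z$.

The coefficient vectors of multiples of $D'$ form the orthogonal complement of the space $\mathcal F_N$ of sequences satisfying the linear recurrence with characteristic polynomial $D'$. For $D'=D$, this space is the restriction of $\mathcal F$ to $Z_N$.

For each $N$, choose a failing pair $(D',G)$. We take $D'$ so close to $D$ that, on $Z_N$, each $F\in\mathcal F$ is within $\|F\|_\infty/N$ of the member of $\mathcal F_N$ with the same initial values. Let $\mathcal V_N$ be the sum of $\mathcal F_N$ and the column space of $G$.

No nonzero vector orthogonal to $\mathcal V_N$ has at most $k$ negative entries. By Gordan's alternative, for each $T\subset Z_N$ with $|T|\le k$, some member of $\mathcal V_N$ is negative on $T$ and positive elsewhere. Apply this to every subset of $T$. A set meeting all open orthants of $\mathbb R^T$ has $0$ in its convex hull, so:

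$(*)$ *For $|T|\le k$, some member of $\mathcal V_N$ vanishes on $T$ and is positive elsewhere.*

**Step 2: Removing rough functions.** Call a sequence of function spaces on $Z_N$ *tame* if all their members satisfy $\operatorname{Lip}(f)\le C\max|f|$, with $C$ independent of $N$. By Step 1, the spaces $\mathcal F_N$ are tame, and they have codimension at most $s$ in $\mathcal V_N$.

Suppose that some spaces are not tame but contain tame subspaces of codimension $c$. Choose members $g_N$ with $\operatorname{Lip}(g_N)=1$ and $\max|g_N|\to0$. Let $\Lambda_N$ be the difference quotient at a pair of points for which $\Lambda_N(g_N)=1$. On the tame subspace, the map
$$f\mapsto f-\Lambda_N(f)g_N$$
changes the maximum norm by a factor $1+o(1)$ and at most doubles the Lipschitz constant. It is therefore injective, with tame image of codimension $c-1$ in $\ker\Lambda_N$.

After passing to such kernels at most $s$ times, the whole space is tame. Let $T_N$ contain the at most $2s$ points used. Then the spaces $\mathcal U_N=\{f\in\mathcal V_N:f|_{T_N}=0\}$ are tame.

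**Step 3: Passing to the limit.** Choose a basis of $\mathcal U_N$ that begins with a basis of $\mathcal U_N\cap\mathcal F_N$. We can arrange that, in the maximum norm, each element has norm $1$ and distance $1$ from the span of its predecessors. Extend these elements to $Z$ with the same Lipschitz constants.

By Arzelà–Ascoli, they converge to a basis of a space $\mathcal U$ of Lipschitz functions. The subspace $\mathcal U\cap\mathcal F$ has codimension at most $s$ in $\mathcal U$. Every bounded sequence $f_N\in\mathcal U_N$ has bounded coefficients, and hence a subsequence converging uniformly to a member of $\mathcal U$.

By Rademacher's theorem, all members of $\mathcal U$ are differentiable on a common dense set. Choose the $\kappa$ points of Lemma 6 there. The members of $\mathcal U$ that vanish with their gradients at these points form a space meeting $\mathcal F$ only in $0$. Its dimension is therefore at most $s$. Choose at most $s$ further points at which only its zero member vanishes simultaneously.

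Approximate all these points in $Z_N$ and add $T_N$. This gives at most $\kappa+3s=k$ points. By $(*)$, some nonnegative $f_N\in\mathcal U_N$ with maximum $1$ vanishes on them. A limit $f\in\mathcal U$ is nonnegative, has maximum $1$, and vanishes at all the chosen points. The first $\kappa$ are interior minima, so its gradient vanishes there too. Hence $f=0$, a contradiction. ∎

### A.2 Lemma 5

**Choosing the scales.** For $u\in[0,\gamma]^m$, consider the Bohr set
$$B_n(u)=\{h\in H_n:|h_j|\le n^{-u_j}\text{ for all }j\}.$$
Let $u^{(n)}$ maximise the upper semicontinuous function
$$\log_n|B_n(u)|+\frac1L\sum_ju_j,\tag{2}$$
and write $B_n=B_n(u^{(n)})$. Pass to a subsequence on which $u^{(n)}\to u$. Comparison with the zero vector gives $\log_n|B_n|\ge1-m\gamma/L-o(1)$, so $B_n\ne\{0\}$ for large $n$.

Fix $\sigma$. If $I$ is empty, any nonzero $h^{(n)}\in B_n$ works. Otherwise, put
$$X_n=\{qh:h\in B_n,\ q\in\mathbb Z,\ -n^\sigma\le q\le n^\sigma\}.$$
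Along a subsequence, the projections of $X_n$ to $\mathbb T^I$ converge in the Hausdorff metric to a set $X=-X$. Let $K$ be the closed subgroup generated by $X$.

**The projections of $K$ are large.** Let $I'\subseteq I$, and let $b$ be the dimension of the projection of $K$ to $\mathbb T^{I'}$. We claim that $b\ge|I'|/L$.

Choose $|I'|-b$ linearly independent integer vectors $c$ annihilating this projection. For large $n$, each satisfies $|q\,c\cdot h_{I'}|<1/4$ for all $h\in B_n$ and $1\le q\le n^\sigma$. These successive multiples cannot wrap around the circle, so $|c\cdot h_{I'}|\le n^{-\sigma}$. Represent coordinates in $[-1/2,1/2]$. Then all the points $h_{I'}$ lie within $O(n^{-\sigma})$ of $O(1)$ affine subspaces of dimension $b$.

Choose $\eta>0$ with $u_j+2\eta<\sigma$ for all $j\in I$, and multiply coordinate $j$ by $n^{u_j^{(n)}}$. The points now lie in $[-1,1]^{I'}$, within $O(n^{-\eta})$ of $O(1)$ affine subspaces of dimension $b$. They are covered by $O(n^{b\eta})$ cubes of side $n^{-\eta}$.

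Classify the elements of $B_n$ by their cube and by the signs of all $m$ coordinates. Subtracting one member of the largest class from every member gives
$$|B_n(u^{(n)}+\eta\mathbf 1_{I'})|=\Omega(n^{-b\eta}|B_n|).$$
For large $n$, the new scale vector lies in $[0,\gamma]^m$. Maximality in (2) gives $\eta|I'|/L\le b\eta+o(1)$, which proves the claim.

**Choosing the step.** Identify the identity component of $K$ with $\mathbb T^r$. Its coordinates in $\mathbb T^I$ are characters $\chi_j\in\mathbb Z^r$, and the claim says that they satisfy the rank condition of Definition 3. Thus $K$ contains a spread point $\theta$.

This point is a limit of finite sums of elements of $X$. By a diagonal argument, there are sums $h^{(n)}$ of at most $\ln n$ elements of $X_n$ whose coordinates in $I$ tend to $\theta$. They are eventually nonzero, since $\theta\ne0$. For $j\notin I$, we have $|h_j^{(n)}|\le n^{\sigma-u_j^{(n)}}\ln n$. ∎

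### A.3 Theorem 2

Choose a subspace $U\subseteq\mathbb Q^r$ maximising $\#\{j:\lambda_j\in U\}-L\dim U$. Comparison with the zero subspace gives $p:=\dim U\le m/L$. After a unimodular change of basis, which keeps $g$ uniform, $U$ is spanned by the first $p$ coordinates.

Let $I=\{j:\lambda_j\notin U\}$, and let $\chi_j$ consist of the last $r-p$ coordinates of $\lambda_j$. For $I'\subseteq I$, comparison with $U+\operatorname{span}(\lambda_j:j\in I')$ gives $\operatorname{rank}(\chi_j:j\in I')\ge|I'|/L$. So we can fix $\varphi^*\in\mathbb T^{r-p}$ as in Definition 3, and $(\chi_j\cdot\varphi^*)_{j\in I}$ is spread.

Choose $0<\gamma<L/m$ with $2\kappa\gamma>\beta$. Consider the box in $\mathbb T^r$ whose first $p$ coordinates lie in $(0,2n^{-\gamma})$ and whose other coordinates are within $1/\ln n$ of those of $\varphi^*$. For large $n$ it excludes $0$. We show that, with probability tending to $1$, it contains a point $ag/n$.

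Let $\psi$ be the product of the tent functions of height $1$ on the sides of the box. Then
$$V:=\hat\psi(0)=n^{-\gamma p}(\ln n)^{p-r},\qquad\sum_\xi|\hat\psi(\xi)|=1,$$
and $nV\to\infty$ because $\gamma p<1$. Fourier expansion gives
$$\frac1n\sum_{a\in\mathbb Z_n}\psi(ag/n)=\sum_{\xi\cdot g\equiv0\ (\mathrm{mod}\ n)}\hat\psi(\xi).$$
At a frequency $\xi\neq0$, a tent of half-width $\delta$ has coefficient at most $\delta/(\pi\delta\xi)^2$ in absolute value. Every side has $\delta n\to\infty$, so the nonzero $\xi\in n\mathbb Z^r$ contribute $o(V)$. Each $\xi\notin n\mathbb Z^r$ appears with probability $1/n$, so these terms have expected total absolute value at most $1/n=o(V)$. By Markov's inequality, the sum is positive with probability tending to $1$.

Also, $\omega_1\ne0$ with probability tending to $1$. Then $W_0$ carries the group generated by $(\omega_j/n)_j$, and a point $ag/n$ of the box gives a nonzero element $h=(a\omega_j/n)_j$. Its coordinates in $I$ tend to $\chi_j\cdot\varphi^*$, and the others are $O(n^{-\gamma})$.

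Along any sequence of such generators, amplitudes and slack columns, Lemma 4 with $M=\emptyset$ gives margin $O(n^{-2\kappa\gamma})=o(n^{-\beta})$. Hence the bound $n^{-\beta}$ holds for all of them once $n$ is large. ∎

### A.4 Theorem 3

Suppose that $n^{2k}\epsilon_k(W)\to\infty$ along a sequence of layers, and take $H_n\subset\mathbb T^k$ from Lemma 2. Pass to a subsequence on which each $c\in\mathbb Z^k$ annihilates either all but finitely many $H_n$, or only finitely many. The vectors of the first kind form a finitely generated group. Let $K$ be its annihilator.

Then $H_n\subset K$ for large $n$. The uniform measures on $H_n$ converge to the Haar measure of $K$, because their Fourier coefficients do. Let $K^0$ be the identity component of $K$. It has positive dimension, since $|H_n|\to\infty$.

If $\dim K^0=1$, then $H_n\cap K^0$ is a subgroup of a fixed circle with $\Omega(n)$ elements. It contains a nonzero $h$ with all $|h_j|=O(1/n)$. Lemma 4 with $I=M=\emptyset$ gives margin $O(n^{-2k})$, a contradiction.

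If $\dim K^0\ge2$, consider the span of $1$, $\cos2\pi h_j$ and $\sin2\pi h_j$ on $K^0$. It has dimension at most $2k+1$. These functions embed $K^0$, so vanishing with the gradient at one point imposes at least three independent conditions. On any subspace of dimension at least two, some point imposes at least two conditions, because two independent analytic functions have a nonconstant ratio. On a one-dimensional subspace, some point imposes one. Hence there are at most $k$ points at which only the zero function vanishes with its gradient.

Activate labels in $H_n\cap K^0$ converging to these points. Since the margin is positive, some function in the span is positive on these labels and negative on the rest of $H_n\cap K^0$. Normalise and take a subsequential limit. The limit is nonzero, nonpositive on $K^0$, and zero at the chosen points. These points are maxima, so its gradient vanishes there, a contradiction. ∎
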